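# Tight analyses of error feedback with heterogeneous agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed learning methods save bandwidth by compressing messages, and use error feedback to remain convergent. Exact worst-case rates for the two standard schemes, EF and EF²¹, are known at one step size, when all agents share the same smoothness and strong convexity constants. We allow any number of agents with arbitrary constants. For EF with a common minimizer, we determine the optimal step size, the exact rate and an optimal Lyapunov function. Tuned EF²¹ satisfies the same bound, and is strictly faster exactly when the local condition numbers differ. In that case we bracket its rate without determining it. We also find the exact range of convergent step sizes and, for equal condition numbers, the exact rate at each of them. Finally, a one-line change to EF²¹ attains the single-agent rate of compressed gradient descent under any heterogeneity, which beats every tuning of EF and EF²¹.

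## 1 Introduction

In distributed learning, $n$ agents and a server cooperate to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},$$

where only agent $i$ can query $f_i$. Full gradients are expensive to transmit, so each agent compresses its messages.

**Assumption 1 (Contractive compression).** For some $\epsilon\in(0,1)$, the operator $\mathcal C_i$ of agent $i$ satisfies $\mathbb E\|v-\mathcal C_i(v)\|^2\le\epsilon\|v\|^2$ for all $v$. Any randomness is drawn afresh at each iteration.

Compressed gradient descent (CGD) simply averages the compressed gradients, and can diverge when $n>1$ [6]. Two remedies are standard. Below, $\eta>0$ is the step size and $+$ marks the next iteration.

**Algorithm 1 (Classic error feedback, EF [3]).** Agent $i$ stores an error $e_i$ and sends $\mathcal C_i(v_i)$:

$$v_i=e_i+\eta\nabla f_i(x),\qquad e_i^+=v_i-\mathcal C_i(v_i),\qquad x^+=x-\tfrac1n\textstyle\sum_i\mathcal C_i(v_i).$$

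**Algorithm 2 (EF²¹ [4]).** Agent $i$ stores a gradient estimate $d_i$ and sends its increment:

$$x^+=x-\tfrac\eta n\textstyle\sum_i d_i,\qquad d_i^+=d_i+\mathcal C_i(\nabla f_i(x^+)-d_i).$$

Berg Thomsen, Taylor and Dieuleveut [1] found the optimal step size and rate of both methods for $n=1$. The two rates coincide, and are worse than that of CGD. They later extended the result to agents with identical constants [2]. For unequal constants and general compressors, they give only empirical laws. Three questions remain.

> What are the optimal tuning and rate when the agents have different constants?
>
> Are EF and EF²¹ still equally fast?
>
> Can another feedback mechanism close the gap to CGD?

**Contributions.**

1. We give the exact optimal rate, step size and Lyapunov function of EF for arbitrary constants (Theorem 1). The case $n=1$ is Theorem 1 of [1].
2. We prove that tuned EF²¹ is strictly faster than tuned EF if and only if the local condition numbers differ (Theorem 2).
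3. We find the exact stability threshold of both methods, and their exact rate at every convergent step size outside an explicit window. The window is empty in the settings where [1, 2] treat general compressors (Theorem 3).
4. We introduce a shifted EF²¹ whose exact rate, for any $n$ and any constants, is the single-agent rate of CGD (Theorem 4).

**Paper outline.** Section 2 reviews earlier work and fixes definitions. Section 3 states the results, Section 4 explains the method, and Section 5 concludes. All proofs are in the appendix.

**Notations.** A bar, or $\operatorname{avg}$, denotes the average over agents. We write $s=\sqrt\epsilon$. We identify $\mathbb C$ with $\mathbb R^2$, and write $\mathrm j$ for the imaginary unit and $\operatorname{conj}$ for conjugation.

## 2 Background

### 2.1 Theoretical results on CGD, EF and EF²¹

The exact single-agent rate of CGD follows from the theory of inexact gradient descent [8, 9]. Analyses of EF commonly follow the virtual iterate $x-\bar e$ [5], and so do we. Distributed EF converges linearly when the $f_i$ share a minimizer [6], and can cycle when they do not [2]. For EF²¹, Richtárik, Gasanov and Burlachenko [7] weight the agents inside the Lyapunov function to obtain bounds in terms of the mean smoothness constant. We borrow the idea of weights from them.

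The closest work is [2]. It proves that the rate of [1] persists for $n$ agents with identical constants, and for unequal constants with a common linear compressor. Its empirical laws propose an optimal step size and Lyapunov function under heterogeneity, and a polynomial rate formula for both methods when $n=2$. We return to these in Section 3.2.

Accelerated schemes with several compression rounds per step have a better dependence on the condition number [10]. They are outside the scope of this paper.

### 2.2 Performance estimation

Performance estimation [11, 12] expresses worst-case questions through Gram matrices, and can be used to search for Lyapunov functions [13]. The related control viewpoint treats the gradient as a sector-bounded uncertainty [14]. Testing several uncertainties by complex scalars in discs, and certifying them by diagonal weights, is the idea behind the structured singular value [15]. We use these viewpoints, but no proof depends on a numerical computation.

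### 2.3 Definitions & Notation

**Assumption 2.** Each $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex, with $0<\mu_i<L_i$. In statements about EF, and only there, the $f_i$ also share their minimizer.

Both assumptions hold throughout. Let $x_\star$ minimize $f$, and set

$$c_i=\frac{L_i+\mu_i}2,\quad r_i=\frac{L_i-\mu_i}2,\quad a_i=\frac{r_i}{c_i},\quad a=\frac{\bar r}{\bar c},\quad \sigma^2=\operatorname{avg}\frac{c_i}{\bar c}(a_i-a)^2 .$$

Thus $\sigma=0$ exactly when the condition numbers $\kappa_i=L_i/\mu_i$ are all equal.

**States and rates.** The state is $\xi=(y,e_1,\dots,e_n)$, where

- for EF, $y=x-x_\star-\bar e$;
- for EF²¹, $y=\nabla f(x)$ and $e_i=d_i-\nabla f_i(x)$.

The *worst-case rate* $\rho(\mathcal M_\eta)$ of a method is the infimum of those $\rho$ for which some constant $C$ gives $\mathbb E\|\xi_k\|^2\le C\rho^k\|\xi_0\|^2$. The bound must hold for all $k$, dimensions, functions, compressors and initial states.

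**Lyapunov functions.** For weights $w_i>0$, define

$$\mathcal V_w=\|y\|^2+\frac1s\operatorname{avg}\frac{\|e_i\|^2}{w_i}.$$

**A rate function.** For $b\ge0$ and $\Gamma\ge1$, let $R(b,\Gamma)=q^2$, where $q$ is the positive root of

$$(1+s\Gamma)q^2-(1-\epsilon)\,b\,q-s(s+\Gamma)=0. \tag{1}$$

For $b<1$, $R$ lies in $[s,1)$ and increases strictly in both arguments. The function

$$R(b,1)=\tfrac14\Big((1-s)b+\sqrt{(1-s)^2b^2+4s}\Big)^2$$

is increasing and convex, and $R(1,1)=1$. Evaluated at the averaged constants, the step size and rate of [1] and the tuned rate of CGD are

$$\eta_\circ=\frac{1-s}{(1+s)\,\bar c},\qquad \rho_\circ=R(a,1),\qquad \rho_{\rm CGD}=\Big(\frac{a+s}{1+as}\Big)^2 .$$

## 3 Main results

### 3.1 Exact convergence rate and optimal tuning for EF

Let $\mathbb D=\{u\in\mathbb C^n:\ |u_i-c_i|\le r_i\text{ for all }i\}$. The disc of agent $i$ has diameter $[\mu_i,L_i]$.

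**Theorem 1.** *Let*

$$\rho_\star=\max_{u\in\mathbb D}\ R\left(\frac{|\operatorname{Im}\bar u|}{|\bar u|},\ \frac{\operatorname{avg}|u_i|}{|\bar u|}\right), \tag{2}$$

*let $u^\star$ be a maximizer, and set*

$$\eta_\star=\frac{(1-\rho_\star)(\rho_\star-\epsilon)}{\rho_\star(1-\epsilon)\operatorname{Re}\bar u^\star},\qquad w_i=\frac{|u_i^\star|}{|\bar u^\star|}.$$

*Then EF with step size $\eta_\star$ satisfies $\mathbb E\,\mathcal V_w^+\le\rho_\star\mathcal V_w$. This rate is exact and this step size is the only optimal one:*

$$\rho(\mathrm{EF}_{\eta_\star})=\rho_\star<\rho(\mathrm{EF}_\eta)\qquad\text{for all }\eta\ne\eta_\star .$$

For $n=1$, the maximizer is the point where a ray from the origin touches the disc. Then $\rho_\star=\rho_\circ$, $\eta_\star=\eta_\circ$ and $w=1$, as in [1]. In general, the second argument in (2) measures how much the local gradients cancel. Cancellation hurts because compression errors scale with the individual norms. The worst cases we construct are piecewise quadratic functions of two variables.

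### 3.2 Separation between EF and EF²¹

Define

$$\Gamma_0=\min_{|t|<1}\ \operatorname{avg}\frac{c_i}{\bar c}\sqrt{1+\frac{(a_i-t)^2}{1-t^2}},\qquad \underline\rho=R(a,\Gamma_0).$$

**Theorem 2.** *With the parameters of Theorem 1, EF²¹ also satisfies $\mathbb E\,\mathcal V_w^+\le\rho_\star\mathcal V_w$. If $\sigma=0$, both methods have optimal rate $\rho_\circ$. If $\sigma>0$, then*

$$\rho_\circ<\underline\rho\le\inf_{\eta>0}\rho(\mathrm{EF}^{21}_\eta)\le\rho(\mathrm{EF}^{21}_{\eta_\star})<\rho_\star .$$

The equality of rates found in [1, 2] therefore fails as soon as two condition numbers differ, even with a common minimizer. Moreover, the guarantee $\rho_\circ$ that [2] proves for linear compressors does not extend to contractive ones.

The next result gives a simpler upper bound and shows when the bracket is narrow.

**Proposition 1.** *The cubic equation*

$$(\rho-\epsilon)\big[(\rho-s)^2-(1-s)^2a^2\rho\big]=\frac{s(1-s)^2}{1+s}\,\sigma^2\rho(\rho-s) \tag{3}$$

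*has a unique root $\rho_c$ in $(s,1)$. With $\eta=\eta_\circ$ and $w_i=c_i/\bar c$, both methods satisfy $\mathbb E\,\mathcal V_w^+\le\rho_c\mathcal V_w$. If $\sigma>0$, then $\rho_\star<\rho_c$. For fixed $a$ and $\epsilon$, as $\Delta=\max_i|a_i-a|\to0$,*

$$\rho_c-\underline\rho=O(\Delta^4).$$

We credit this step size, these weights and the case $n=2$ of (3) to the empirical laws of [2]. Their exact form is quoted from memory, and no proof here uses them. Proposition 1 shows that the cubic is a valid guarantee for every $n$ and is accurate up to fourth-order terms. When $\sigma>0$, it is not the optimal rate of either method.

### 3.3 Exact convergence rates at other step sizes

Let $h=\eta\frac{1+s}{1-s}$ and $t_\eta=\max\{|1-h\bar\mu|,\,|1-h\bar L|\}$. This is the contraction factor of uncompressed gradient descent with step size $h$. Let $\kappa_{\max}=\max_i\kappa_i$.

**Theorem 3.** *Let $\mathcal M$ be EF or EF²¹. Then $\rho(\mathcal M_\eta)<1$ if and only if $\eta<\frac2{\bar L}\cdot\frac{1-s}{1+s}$. For every such step size,*

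$$\tfrac78\big(1-R(t_\eta,1)\big)\le1-\rho(\mathcal M_\eta)\le1-R(t_\eta,1).$$

*Moreover, $\rho(\mathcal M_\eta)=R(t_\eta,1)$ whenever $h$ lies outside the window*

$$\frac{2}{\bar\mu(1+\kappa_{\max})}<h<\frac{2}{\bar L(1+1/\kappa_{\max})}.$$

The window is empty when $\sigma=0$. For $n=1$, the theorem thus proves that EF and EF²¹ have the same rate at every convergent step size, which [1] observed numerically.

### 3.4 Exact convergence rate and optimal tuning for shifted EF²¹

An agent that knows its curvature range can predict part of the change in its gradient. It then needs to compress only the remainder.

**Algorithm 3 (Shifted EF²¹).** Given scalars $\gamma_i$,

$$x^+=x-\eta\bar d,\qquad \hat d_i=d_i+\gamma_i(x^+-x),\qquad d_i^+=\hat d_i+\mathcal C_i(\nabla f_i(x^+)-\hat d_i).$$

Each agent still sends one compressed vector per iteration, and the state is defined as for EF²¹. Predictive coding and the subtraction of a quadratic are classical devices. What is new here is the choice of shifts and the exact rate.

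**Theorem 4.** *Let $\gamma_i=c_i-ar_i$, $\eta=\frac{1-\epsilon}{\bar c\,(1+as)^2}$ and $w_i=r_i/\bar c$. Then Algorithm 3 satisfies*

$$\mathbb E\,\mathcal V_w^+\le\rho_{\rm CGD}\,\mathcal V_w,\qquad\text{and}\qquad\rho_{\rm CGD}<\rho_\circ .$$

*No step size and no choice of shifts gives a worst-case rate below $\rho_{\rm CGD}$.*

This answers the question of [1] about better error compensation, and it removes the cost of heterogeneity.

As an illustration, take $n=2$ and $\epsilon=1/4$, with $(\mu_1,L_1)\to(1,1)$ and $(\mu_2,L_2)\to(0,2)$. The formulas give the following rounded values.

| Shifted EF²¹ | $\rho_\circ$ | $\underline\rho$ | EF ($\rho_\star$) | $\rho_c$ |
|---|---|---|---|---|
| 0.640 | 0.711 | 0.726 | 0.728 | 0.730 |

### 3.5 Tightness over multiple iterations and choice of state variables

In [1, 2], the rate is the best one-step factor among positive semidefinite quadratic forms in a larger state, plus a nonnegative multiple of $f-f(x_\star)$. Every $\mathcal V_w$ belongs to this class. Each of our lower bounds is an infinite trajectory along which every function of the class is multiplied by the same factor at each step.

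Our results therefore hold for that notion of rate too, with one exception. The last strict inequality of Theorem 2 uses a positive Lyapunov function whose coefficients need not satisfy these sign constraints. As in [1, 2], the lower bounds choose the initial state freely.

## 4 Methodology

All three algorithms reduce to one recursion. For a trial rate $\rho$, a change of variables turns the change of each term of $\mathcal V_w$ into a difference of two squared norms. One linear equation then couples the new variables.

For upper bounds, Jensen's inequality eliminates these variables. The first-order conditions of (2) supply multipliers that make the remainder a sum of squares.

For lower bounds, we look for trajectories that are scaled and reflected at every step. The same first-order conditions give a sign that lets convex functions realize such a trajectory for EF. In EF²¹ the recursion acts on differences of gradients, and the opposite sign would be needed. This is what separates the two methods.

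## 5 Conclusion

We extended the tight analysis of EF to arbitrary local constants, separated it from EF²¹, and gave a variant that is faster than both. Two quantities are only bounded here when $\sigma>0$:

- *What is the exact tuned rate of unmodified EF²¹ within $[\underline\rho,\rho_\star)$?*
- *What are the exact rates at the remaining step sizes inside the window of Theorem 3?*

## Organization of the appendix

Appendix A sets up the common recursion and three lemmas. Appendix B proves the four theorems. Appendix C proves Proposition 1.

## A Feasibility conditions with compressors

### A.1 A common recursion

The interpolation inequality [12] states that, for all $x,x'$,

$$\begin{aligned}D_i(x,x'):={}&f_i(x)-f_i(x')-\langle\nabla f_i(x'),x-x'\rangle-\tfrac{\mu_i}2\|x-x'\|^2\\&-\tfrac1{4r_i}\|\nabla f_i(x)-\nabla f_i(x')-\mu_i(x-x')\|^2\ \ge0 .\end{aligned}$$

Adding $D_i(x,x')$ and $D_i(x',x)$ gives $\|\nabla f_i(x)-\nabla f_i(x')-c_i(x-x')\|\le r_i\|x-x'\|$.

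For EF, put $z=x-x_\star$ and $u_i=\nabla f_i(x)$. For Algorithms 2 and 3, put $z=\bar d$ and $u_i=(\nabla f_i(x)-\nabla f_i(x^+))/\eta$. Take $\gamma_i=0$ except in Algorithm 3. In all cases,

$$z=y+\bar e,\qquad\|u_i-c_iz\|\le r_i\|z\|,\qquad y^+=y-\eta\bar u,\qquad\mathbb E\|e_i^+\|^2\le\epsilon\|v_i\|^2, \tag{4}$$

where $v_i=e_i+\eta(u_i-\gamma_iz)$. Indeed, $e_i^+=v_i-\mathcal C_i(v_i)$ for EF, and $e_i^+=v_i+\mathcal C_i(-v_i)$ for the other two.

Now let $\gamma_i=0$. For a trial rate $\rho=q^2\in(s,1)$ with $q>0$, define

$$k_1=q(1-\epsilon),\qquad k_2=s(1-\rho),\qquad k_3=\rho-\epsilon,$$

$$\tau=\frac{(1-\rho)(\rho-\epsilon)}{\eta\rho(1-\epsilon)},\qquad b_1=\frac{k_3-k_2}{k_1}=\frac{\rho-s}{q(1-s)}.$$

Expanding gives

$$k_1-k_2-k_3=(1-q)(1-s)(q-s)>0,\qquad\tau h=1-b_1^2. \tag{5}$$

By (1),

$$k_1b+k_2\Gamma-k_3\ \text{ has the sign of }\ R(b,\Gamma)-\rho. \tag{6}$$

In particular, $R(b_1,1)=\rho$ and $0<b_1<1$.

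Define vectors $Y$ and $E_i$ by

$$y=\frac\eta{1-\rho}(\bar u+qY),\qquad e_i=\frac{\eta s}{\rho-\epsilon}(su_i+qE_i). \tag{7}$$

Then $y^+=\frac{\eta q}{1-\rho}(q\bar u+Y)$ and $v_i=\frac{\eta q}{\rho-\epsilon}(qu_i+sE_i)$. Hence

$$\begin{aligned}\|y^+\|^2-\rho\|y\|^2&=\frac{\rho\eta^2}{1-\rho}\big(\|Y\|^2-\|\bar u\|^2\big),\\ \epsilon\|v_i\|^2-\rho\|e_i\|^2&=\frac{\rho\epsilon\eta^2}{\rho-\epsilon}\big(\|u_i\|^2-\|E_i\|^2\big).\end{aligned} \tag{8}$$

After multiplication by $k_1\tau$, the relation $z=y+\bar e$ becomes

$$k_3Y+k_2\bar E=k_1(\tau z-\bar u). \tag{9}$$

### A.2 A condition for upper bounds

**Lemma 1.** *Suppose $b:=(k_3-k_2\bar w)/k_1>0$. Then EF and EF²¹ satisfy*

$$\mathbb E\,\mathcal V_w^+-\rho\mathcal V_w\le\frac{\rho\eta^2}{(1-\rho)(\rho-\epsilon)}\,\Omega(z,u),$$

*where*

$$\Omega(z,u)=\frac{k_1}b\|\tau z-\bar u\|^2+k_2\operatorname{avg}\frac{\|u_i\|^2}{w_i}-k_3\|\bar u\|^2 .$$

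*Equality forces $\mathbb E\|e_i^+\|^2=\epsilon\|v_i\|^2$ and $Y=(\tau z-\bar u)/b=-E_i/w_i$ for all $i$.*

*Proof.* By (4) and (8), the left side is at most the same prefactor times

$$k_3\big(\|Y\|^2-\|\bar u\|^2\big)+k_2\operatorname{avg}\frac{\|u_i\|^2-\|E_i\|^2}{w_i}.$$

By (9), $Y$ is a convex combination of $(\tau z-\bar u)/b$ and the vectors $-E_i/w_i$, with weights $k_1b/k_3$ and $k_2w_i/(nk_3)$. Apply Jensen's inequality to the strictly convex function $\|\cdot\|^2$. ∎

### A.3 Conditions for lower bounds

Take $f_i(x)=\nu_ix^2/2$ on $\mathbb R$, where $\nu=(\mu_i)_i$ or $\nu=(L_i)_i$. Take $\mathcal C_i=(1-\vartheta)\,\mathrm{Id}$ with $\vartheta=\pm s$. For any shifts we then have $e_i^+=\vartheta v_i$, and $(y,\bar e)$ evolves by a linear map with characteristic polynomial

$$P_{\nu,\vartheta}(\lambda)=(\lambda-1)\big(\lambda-\vartheta(1-\eta\bar\gamma)\big)+(1-\vartheta)\eta\bar\nu\lambda. \tag{10}$$

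Given a real root with $|\lambda|>s$, start from an eigenvector and put $e_i=\vartheta\eta(\nu_i-\gamma_i)z/(\lambda-\vartheta)$. The whole state is then multiplied by $\lambda$ at each step, so the worst-case rate is at least $\lambda^2$.

**Lemma 2.** *EF and EF²¹ satisfy $\rho(\mathcal M_\eta)\ge R(t_\eta,1)$. Let $I$ be the open interval $\big((1-\frac{k_3}{k_1})\bar L,\ (1+\frac{k_3}{k_1})\bar\mu\big)$.*

1. *If $\tau\notin I$, then $R(t_\eta,1)>\rho$.*
2. *If $\tau\in I$, then $k_1|\tau-\bar u|<k_3|\bar u|$ for all $u\in\mathbb D$.*

*Proof.* With $\gamma=0$ and $\vartheta=-s$, (10) equals $\lambda^2-(1-s)(1-h\bar\nu)\lambda-s$. Its root of largest modulus has $\lambda^2=R(|1-h\bar\nu|,1)\ge s>s^2$. This proves the lower bound.

If $\tau\notin I$, then $\tau>(1+b_1)\bar\mu$ or $\tau<(1-b_1)\bar L$. By (5), this means $1-h\bar\mu>b_1$ or $h\bar L-1>b_1$. Hence $t_\eta>b_1$, which proves the first claim.

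Since $k_1>k_3$, the set $\{U\in\mathbb C:k_1|\tau-U|<k_3|U|\}$ is the open disc whose diameter joins $\tau/(1+k_3/k_1)$ to $\tau/(1-k_3/k_1)$. For $\tau\in I$ this diameter contains $[\bar\mu,\bar L]$. The disc therefore contains every $\bar u$. ∎

**Lemma 3.** *Let $J$ be a linear reflection of $\mathbb R^2$. Suppose each $\nabla f_i$ is positively homogeneous and commutes with $J$. Let $z\ne0$ and $u_i=\nabla f_i(z)$, and suppose*

$$\|B\|\le k_2\operatorname{avg}\|u_i\|,\qquad\text{where }B:=k_1(\tau z-\bar u)-k_3J\bar u. \tag{11}$$

*Then $\rho(\mathrm{EF}_\eta)\ge\rho$, strictly if (11) is strict. If the $f_i$ are quadratic, the same holds for EF²¹.*

*Proof.* Define a state by (7), with $Y=J\bar u$ and $E_i=\|u_i\|B/(k_2\operatorname{avg}\|u_i\|)$. Then (9) holds, and $y^+=qJy$. Since $\|E_i\|\le\|u_i\|$, (8) shows that $e_i^+=qJe_i$ respects Assumption 1.

By homogeneity and symmetry, this step can be repeated, giving $\xi_k=(qJ)^k\xi_0$. The inputs $(qJ)^kv_i$ of agent $i$ have distinct norms, because $\|qu_i+sE_i\|\ge(q-s)\|u_i\|>0$. The prescribed outputs thus define a deterministic compressor, which we extend by the identity.

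For EF²¹ with Hessians $H_i$, start from $x=\bar H^{-1}y$ and $d_i=H_ix+e_i$, and use the compressors $v\mapsto-\mathcal C_i(-v)$. Then $u_i=H_iz$ and the recursion is the same.

Finally, a strict inequality in (11) survives a small increase of $\rho$. ∎

## B Missing proofs

### B.1 Proof of Theorem 1

Some $u\in\mathbb D$ has $|\operatorname{Im}\bar u|/|\bar u|=a$, and none has a larger ratio. Hence $\rho_\star\in[\rho_\circ,1)$. Take $\rho=\rho_\star$ in Appendix A.

**Step 1: the maximizer.** After conjugation, assume $\operatorname{Im}\bar u^\star\ge0$. Put $\theta_\star=\arg\bar u^\star$ and $b=\sin\theta_\star$. By (6), the smooth function

$$\Psi(u)=k_1\operatorname{Im}\bar u+k_2\operatorname{avg}|u_i|-k_3|\bar u|$$

is nonpositive on $\mathbb D$ and vanishes at $u^\star$. In particular $k_1b+k_2\bar w=k_3$, so this $b$ is the one in Lemma 1.

At $u^\star$, the gradient of $n\Psi$ with respect to $u_i$ is

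$$N_i=k_1\mathrm j+k_2\frac{u_i^\star}{|u_i^\star|}-k_3e^{\mathrm j\theta_\star}.$$

By (5), $\operatorname{Im}N_i>0$. So $u_i^\star$ lies on its circle, and $N_i$ is an outward normal there. We may write

$$u_i^\star=\alpha_i+\mathrm j\beta_i=c_i+r_ie^{\mathrm j\phi_i},\qquad\phi_i=\arg N_i\in(0,\pi),\qquad\alpha_i,\beta_i>0 .$$

Thus $\theta_\star\in(0,\pi/2)$. Also $\bar w\ge1$, and

$$|N_i|\cos(\phi_i-\theta_\star)=\langle N_i,e^{\mathrm j\theta_\star}\rangle\le k_1b+k_2-k_3=k_2(1-\bar w)\le0. \tag{12}$$

Therefore $\phi_i-\theta_\star\in[\pi/2,\pi)$.

**Step 2: the upper bound.** The choice $\eta=\eta_\star$ means $\tau=\bar\alpha$. With $\lambda_i=|\bar u^\star||N_i|/r_i>0$, Step 1 gives

$$\lambda_i(u_i^\star-c_i)=\frac{k_1}b(\bar u^\star-\tau)+k_2\frac{u_i^\star}{w_i}-k_3\bar u^\star. \tag{13}$$

Consider the quadratic form

$$\mathcal L(z,u)=\operatorname{avg}\lambda_i\big(\|u_i-c_iz\|^2-r_i^2\|z\|^2\big)-\Omega(z,u).$$

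The imaginary part of (13) reads $(\lambda_i-k_2/w_i)\beta_i=(k_1/b-k_3)\bar\beta$, and $k_1/b>k_3$. By Cauchy–Schwarz,

$$\mathcal L(0,u)=\Big(\frac{k_1}b-k_3\Big)\Big(\bar\beta\operatorname{avg}\frac{\|u_i\|^2}{\beta_i}-\|\bar u\|^2\Big)\ge0,$$

with equality exactly when $u_i=\beta_i\zeta$ for a common vector $\zeta$.

The real part of (13) says that $\alpha$ is a critical point of $\mathcal L(1,\cdot)$. Hence

$$\mathcal L(z,u)=\mathcal L(1,\alpha)\|z\|^2+\mathcal L(0,u-\alpha z).$$

Evaluate this at $(1,u^\star)$. The disc constraints are tight and $\Omega(1,u^\star)=|\bar u^\star|\Psi(u^\star)=0$, so the left side vanishes. So does $\mathcal L(0,\mathrm j\beta)$, and hence $\mathcal L(1,\alpha)=0$. Under (4) we conclude that

$$\Omega(z,u)\le-\mathcal L(0,u-\alpha z)\le0. \tag{14}$$

Lemma 1 now gives $\mathbb E\,\mathcal V_w^+\le\rho_\star\mathcal V_w$ for both EF and EF²¹.

**Step 3: worst-case functions.** Work in $\mathbb C$ with $z=1$ and the reflection $J_\theta v=-\mathrm je^{\mathrm j\theta}\operatorname{conj}(v)$. Let $u_i=c_i+r_ie^{\mathrm j\psi_i}$, where

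$$\sin\psi_i\,\cos(\psi_i-\theta)\le0. \tag{15}$$

Put $p_i=u_i-\mu_i=r_i(1+e^{\mathrm j\psi_i})$ and $m_i=L_i-u_i=r_i(1-e^{\mathrm j\psi_i})$. Then

$$p_i+m_i=2r_i,\qquad\langle p_i,m_i\rangle=0,\qquad\langle J_\theta p_i,m_i\rangle=2r_i^2\sin\psi_i\cos(\psi_i-\theta)\le0 .$$

Let $\Pi_i$ be the projection onto the convex cone generated by $p_i$ and $J_\theta p_i$. The vector $m_i$ lies in the polar cone, so Moreau's decomposition [16] gives $\Pi_i(2r_i)=p_i$. Define

$$f_i(x)=\frac{\mu_i}2\|x\|^2+r_i\|\Pi_i(x)\|^2 .$$

The function $\frac12\|\Pi_i(\cdot)\|^2$ is half the squared distance to the polar cone. It is convex and $1$-smooth, with gradient $\Pi_i$. So $f_i$ satisfies Assumption 2 with minimizer $0$. Its gradient is positively homogeneous, commutes with $J_\theta$, and equals $u_i$ at $z=1$.

Lemma 3 therefore applies whenever (11) and (15) hold.

**Step 4: the lower bound at every step size.** By Lemma 2, we may assume $\tau\in I$. We verify (11) and (15), with (11) strict unless $\tau=\bar\alpha$.

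*Case $\tau\le\bar\alpha$.* Take $u=u^\star$. The argument of $\tau-\bar u$ lies in $(-\pi,-\pi/2]$, and that of $J_\theta\bar u$ is $\theta-\theta_\star-\pi/2$. Choose $\theta\in(\theta_\star-\pi/2,\theta_\star]$ so that they agree. Then $\phi_i-\theta\in[\pi/2,3\pi/2)$, which gives (15). By Lemma 2,

$$|B|=k_3|\bar u|-k_1|\tau-\bar u|\le k_3|\bar u|-k_1\operatorname{Im}\bar u=k_2\operatorname{avg}|u_i|.$$

The inequality is strict if $\tau<\bar\alpha$.

*Case $\tau>\bar\alpha$.* For $\theta\in[\theta_\star,\pi/2]$, take $\psi_i=\min\{\pi,\ \phi_i+\theta-\theta_\star\}$. This satisfies (15) by (12). Define

$$g(\theta)=k_1\operatorname{Im}\bar u+k_2\operatorname{avg}|u_i|-k_3\operatorname{Re}(\bar ue^{-\mathrm j\theta})=\operatorname{avg}g_i(\theta).$$

Here $g_i(\theta)=F_i(\psi_i,\theta)$, with $\ell_i(\psi)=|c_i+r_ie^{\mathrm j\psi}|$ and

$$F_i(\psi,\theta)=k_1r_i\sin\psi+k_2\ell_i(\psi)-k_3c_i\cos\theta-k_3r_i\cos(\psi-\theta).$$

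We claim that $g(\theta)>0$ for $\theta>\theta_\star$. First, $g(\theta_\star)=\Psi(u^\star)=0$. Next, $g'(\theta_\star)=0$, because at this point $\partial_\psi F_i=\langle N_i,\mathrm jr_ie^{\mathrm j\phi_i}\rangle=0$ and $\operatorname{avg}\partial_\theta F_i=-k_3\operatorname{Im}(\bar u^\star e^{-\mathrm j\theta_\star})=0$. Finally, $g+g''$ is a positive measure, for three reasons.

- While $\psi_i<\pi$, we have $g_i+g_i''=k_2(\ell_i+\ell_i'')-k_3r_i\cos(\phi_i-\theta_\star)>0$. This uses (12) and the identity $\ell_i+4\ell_i''=\mu_i^2L_i^2/\ell_i^3$.
- Once $\psi_i=\pi$, we have $g_i=k_2\mu_i-k_3\mu_i\cos\theta$, so $g_i+g_i''=k_2\mu_i>0$.
- At the junction, $g_i'$ jumps by $-\partial_\psi F_i(\pi,\theta)=r_i(k_1-k_3\sin\theta)>0$.

Hence $g(\theta)=\int_{\theta_\star}^\theta\sin(\theta-t)\,(g+g'')(dt)>0$, as claimed.

The function $T(\theta)=\operatorname{Re}\bar u+\frac{k_3}{k_1}\operatorname{Re}J_\theta\bar u$ is continuous, with $T(\theta_\star)=\bar\alpha$. At $\theta=\pi/2$ every $\psi_i$ equals $\pi$, so $T(\pi/2)=(1+k_3/k_1)\bar\mu>\tau$. Choose $\theta>\theta_\star$ with $T(\theta)=\tau$.

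The vectors $k_1(\tau-\bar u)$ and $k_3J_\theta\bar u$ now have the same real part. Their imaginary parts are $-k_1\operatorname{Im}\bar u$ and $-k_3\operatorname{Re}(\bar ue^{-\mathrm j\theta})$. Both are nonpositive, since $\arg\bar u$ and $\theta$ lie in $[0,\pi/2]$. By Lemma 2 the second vector is longer. Therefore

$$|B|=k_3\operatorname{Re}(\bar ue^{-\mathrm j\theta})-k_1\operatorname{Im}\bar u=k_2\operatorname{avg}|u_i|-g(\theta)<k_2\operatorname{avg}|u_i|.$$

Lemma 3 gives $\rho(\mathrm{EF}_\eta)\ge\rho_\star$ in both cases, strictly unless $\eta=\eta_\star$. ∎

### B.2 Proof of Theorem 2

The Lyapunov inequality was proved in Step 2 above. The case $\sigma=0$ follows from Theorem 3, whose proof is independent of this one, because $\min_\eta t_\eta=a$. Assume now that $\sigma>0$.

**Step 1: the lower bound.** The minimum defining $\Gamma_0$ is attained, since the objective tends to infinity as $|t|\to1$. The $a_i$ are not all equal, so $\Gamma_0>1$ and $\underline\rho>\rho_\circ$.

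Take $\rho=\underline\rho$. By Lemma 2, we may assume $\tau\in I$. Then

$$A_1=(k_1+k_3)\bar\mu-k_1\tau\qquad\text{and}\qquad A_2=k_1\tau-(k_1-k_3)\bar L$$

are positive. By (6), their sum is $2\bar c(k_3-k_1a)=2\bar ck_2\Gamma_0$. So $A_1=(1-t)\bar ck_2\Gamma_0$ and $A_2=(1+t)\bar ck_2\Gamma_0$ for some $|t|<1$.

Take quadratics with Hessians $\operatorname{diag}(\mu_i,L_i)$, the reflection $J=\operatorname{diag}(1,-1)$, and $z=\big((2-2t)^{-1/2},(2+2t)^{-1/2}\big)$. Then $B=(-A_1z_1,A_2z_2)$, and

$$\|B\|=\bar ck_2\Gamma_0,\qquad\|u_i\|=c_i\sqrt{1+\frac{(a_i-t)^2}{1-t^2}} .$$

So (11) holds, and Lemma 3 gives $\rho(\mathrm{EF}^{21}_\eta)\ge\underline\rho$ for every $\eta$.

**Step 2: a compact set of transitions.** From now on, use $\rho=\rho_\star$, $\eta=\eta_\star$ and the notation of B.1. We have $\bar w>1$. Otherwise $\rho_\star=R(b,1)\le\rho_\circ$, contradicting $\rho_\star\ge\underline\rho>\rho_\circ$. Consequently the ratios $\beta_i/\alpha_i$ are not all equal, and (12) gives $\cos(\phi_i-\theta_\star)<0$.

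Put $X=x-x_\star$ and $G_i=\nabla f_i(x)-\nabla f_i(x_\star)$, so that $y=\bar G$. Let $\mathbf G$ be the Gram matrix of $(X,G_1,\dots,G_n,e_1,\dots,e_n)$. Also set

$$W=\operatorname{avg}D_i(x_\star,x)\ge0,\qquad M_i=L_iX-G_i,\qquad p_i=u_i-\mu_iz,\qquad m_i=L_iz-u_i .$$

Expanding the definition of $D_i$ gives

$$D_i(x_\star,x^+)=D_i(x_\star,x)+D_i(x,x^+)-\frac\eta{2r_i}\langle p_i,M_i\rangle .$$

Hence

$$W^+\ge W-\operatorname{avg}\frac\eta{2r_i}\langle p_i,M_i\rangle. \tag{16}$$

To each step of EF²¹ with $\mathcal V_w>0$, attach the following data, divided by $\mathcal V_w$: the numbers $W$ and $W^+$, and the expected joint Gram matrix of $(X,G_i,e_i,X^+,G_i^+,e_i^+)$. These data are bounded, because

$$\bar\mu\|X\|\le\|y\|,\qquad\|G_i\|\le L_i\|X\|,\qquad W\le\tfrac{\bar L}2\|X\|^2,\qquad\mathbb E\,\mathcal V_w^+\le\mathcal V_w .$$

Their closed convex hull $\mathcal K$ is therefore compact. The relations (4), (16), $W\ge0$, $X^+=X-\eta z$ and $\mathcal V_w=1$ are linear conditions on the data, with $u_i=(G_i-G_i^+)/\eta$. So every point of $\mathcal K$ is represented by deterministic vectors satisfying all of them.

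**Step 3: no point of $\mathcal K$ has $\mathbf G^+=\rho\mathbf G$ and $W^+=\rho W$.** Suppose one does. Then $\mathcal V_w^+=\rho\mathcal V_w$, so equality holds in Lemma 1 and in (14), whose proofs use only (4). For some vector $\zeta$,

$$u_i=\alpha_iz+\beta_i\zeta,\qquad Y=-|\bar u^\star|\,\zeta,\qquad E_i=|u_i^\star|\,\zeta .$$

Also $\epsilon\|v_i\|^2=\|e_i^+\|^2=\rho\|e_i\|^2$, so $\|E_i\|=\|u_i\|$ by (8). This reads

$$\alpha_i\big(\|\zeta\|^2-\|z\|^2\big)=2\beta_i\langle z,\zeta\rangle\qquad\text{for all }i.$$

Since the ratios $\beta_i/\alpha_i$ differ, $\|\zeta\|=\|z\|$ and $\zeta\perp z$. These vectors are nonzero because $\mathcal V_w=1$.

Rescale, and identify $(z,\zeta)$ with $(1,\mathrm j)$. Then $u_i=u_i^\star$. The vectors $p_i$ and $m_i$ are nonzero and orthogonal, with arguments $\phi_i/2$ and $\phi_i/2-\pi/2$.

We have $M_i^+=M_i-\eta m_i$. As in (7), write $M_i=\frac\eta{1-\rho}(m_i+q\hat m_i)$, where $\hat m_i$ may lie outside the plane. The first identity of (8) applies to $M_i$ and, in polarized form, to the pair $(M_i,y)$. With $\mathbf G^+=\rho\mathbf G$, it gives

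$$\|\hat m_i\|=\|m_i\|,\qquad\langle\hat m_i,Y\rangle=\langle m_i,\bar u\rangle .$$

The second equation says $\langle\hat m_i,\zeta\rangle=-|m_i|\sin(\phi_i/2-\theta_\star)$. Since $|\phi_i/2-\theta_\star|<\pi/2$, the first then gives $\langle\hat m_i,z\rangle\le|m_i|\cos(\phi_i/2-\theta_\star)$. It follows that

$$\langle p_i,\hat m_i\rangle\le|p_i||m_i|\cos(\phi_i-\theta_\star)<0 .$$

Thus $\langle p_i,M_i\rangle<0$ for every $i$. Now (16) gives $W^+>W\ge\rho W$, a contradiction.

**Step 4: a better Lyapunov function.** The image of $\mathcal K$ under the linear map $(\mathbf G^+-\rho\mathbf G,\ W^+-\rho W)$ is compact and convex, and omits the origin. Strict separation gives a linear function $Z$ of $(\mathbf G,W)$ such that $\mathbb EZ^+-\rho Z\le-\mathcal V_w$ at every step.

Choose $C$ with $|Z|\le C\mathcal V_w$. Then $\mathcal V=\mathcal V_w+Z/(2C)$ lies between $\frac12\mathcal V_w$ and $\frac32\mathcal V_w$, and

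$$\mathbb E\,\mathcal V^+\le\Big(\rho_\star-\frac1{3C}\Big)\mathcal V .$$

Hence $\rho(\mathrm{EF}^{21}_{\eta_\star})<\rho_\star$. ∎

### B.3 Proof of Theorem 3

Lemma 2 gives the lower bound on the rate. If $h\bar L\ge2$, then $t_\eta\ge1$ and the rate is at least $1$. Assume $h\bar L<2$, so that $t:=t_\eta\in(0,1)$.

**A sufficient condition.** Apply Lemma 1 with $w_i=c_i/\bar c$, for which $\bar w=1$ and $b=b_1$. By (5),

$$\|\tau z-\bar u\|^2-b_1^2\|\bar u\|^2=\frac\tau h\big(\|z-h\bar u\|^2-b_1^2\|z\|^2\big).$$

So $\Omega$ is a positive multiple of

$$\|z-h\bar u\|^2+\chi h^2\Big(\operatorname{avg}\frac{\|u_i\|^2}{w_i}-\|\bar u\|^2\Big)-b_1^2\|z\|^2,$$

where

$$\chi=\frac{k_2b_1}{k_1(1-b_1^2)}=\frac{s(\rho-s)}{(1+s)(\rho-\epsilon)}\le\frac s{(1+s)^2}\le\frac14 .$$

Normalize $\|z\|=1$ and write $u_i=c_iz+\delta_i$, with $\|\delta_i\|\le r_i$. The bracket does not change when $u$ is replaced by $\delta$. Also $\operatorname{avg}(r_i^2/w_i)=\bar c^2\sigma^2+\bar r^2$. The first two terms therefore sum to at most

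$$\big(|1-h\bar c|+h\|\bar\delta\|\big)^2+\chi h^2\big(\bar c^2\sigma^2+\bar r^2-\|\bar\delta\|^2\big).$$

This increases with $\|\bar\delta\|\le\bar r$, and $|1-h\bar c|+h\bar r=t$. Hence $\Omega\le0$, and the rate is at most $R(b_1,1)$, whenever

$$t^2+\chi\,(h\bar c\sigma)^2\le b_1^2. \tag{17}$$

**Outside the window.** If $\sigma=0$, take $b_1=t$ in (17). In general, enlarge the function classes as follows.

- If $h\bar\mu(1+\kappa_{\max})\le2$, replace $L_i$ by $\kappa_{\max}\mu_i$.
- If $h\bar L(1+1/\kappa_{\max})\ge2$, replace $\mu_i$ by $L_i/\kappa_{\max}$.

In either case $t$ is unchanged and the new $\sigma$ is zero. So the rate equals $R(t,1)$.

**All convergent step sizes.** If $h\bar c>1$, decrease the $\mu_i$ by a common factor until $h\bar c=1$. This is possible because $h\bar L<2$, and it leaves $t$ unchanged. We may thus assume $h\bar c\le1$, so that $h\bar\mu=1-t$ and $h\bar r\le t$.

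Since $a_i^2\le a_i$, we have $\sigma^2\le a(1-a)$. Hence $(h\bar c\sigma)^2\le h\bar r\cdot h\bar\mu\le t(1-t)$, and $b_1=t+(1-t)/8$ satisfies (17). By convexity, $R(b_1,1)\le\frac78R(t,1)+\frac18<1$. ∎

### B.4 Proof of Theorem 4

Here $q=\frac{a+s}{1+as}$ and $\rho=q^2$. Put

$$\omega_i=\frac{r_i}{\bar r},\qquad p=\frac1{as},\qquad\Lambda=\frac\rho{a\eta\bar r}=\frac{(a+s)^2}{a^2(1-\epsilon)}.$$

Direct substitution gives

$$\eta\bar\gamma=\eta\bar c(1-a^2)=1-\rho,\qquad\Lambda(q-s)=\frac{q(a+s)}a. \tag{18}$$

**Upper bound.** By (4) and (18), $y^+=\rho z-\bar v$ and $\|v_i-e_i-a\eta r_iz\|\le\eta r_i\|z\|$. Square the inequality, multiply it by $\Lambda/\omega_i$ and average:

$$\Lambda\operatorname{avg}\frac{\|v_i-e_i\|^2}{\omega_i}\le2\rho\langle z,\bar v-\bar e\rangle+\rho(1-\rho)\|z\|^2 .$$

The right side equals $\rho\|y\|^2-\|y^+\|^2-\rho\|\bar e\|^2+\|\bar v\|^2$. Consequently,

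$$\rho\mathcal V_w-\mathbb E\,\mathcal V_w^+\ge\rho\|\bar e\|^2-\|\bar v\|^2+\operatorname{avg}\frac{Q(e_i,v_i)}{\omega_i},$$

where $Q(e,v)=p\rho\|e\|^2-p\epsilon\|v\|^2+\Lambda\|v-e\|^2$.

The form $Q$ has a positive coefficient on $\|e\|^2$. Its determinant is $p[\Lambda(\rho-\epsilon)-p\rho\epsilon]$, which is positive because

$$\Lambda(\rho-\epsilon)=\frac{q(q+s)(a+s)}a>\frac{q^2s}a=p\rho\epsilon .$$

So $Q$ is convex, and Jensen's inequality gives $\operatorname{avg}Q(e_i,v_i)/\omega_i\ge Q(\bar e,\bar v)$. By (18), $\rho(1+p)=\Lambda(q-s)/s$ and $1+p\epsilon=\Lambda(q-s)/q$. Therefore

$$\rho\mathcal V_w-\mathbb E\,\mathcal V_w^+\ge\frac\Lambda{qs}\|q\bar e-s\bar v\|^2\ge0 .$$

**Lower bound.** For any step size and any shifts, (10) gives

$$(1+q)P_{\mu,s}(q)+(1-q)P_{L,-s}(-q)=\eta q\big[(1+q)(1-s)\bar\mu-(1-q)(1+s)\bar L\big].$$

The right side is zero, since $\frac{1+q}{1-q}=\frac{(1+s)\bar L}{(1-s)\bar\mu}$. One of the two monic polynomials is thus nonpositive at $q$ or at $-q$. It has a real root with $|\lambda|\ge q>s$, so the rate is at least $q^2$ by A.3.

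**Comparison with $\rho_\circ$.** Using $a=(q-s)/(1-qs)$, we find

$$(1-qs)\big(q^2-(1-s)aq-s\big)=-s(1-q)^2(1+q)<0 .$$

Hence $q^2<R(a,1)=\rho_\circ$. ∎

## C Rate comparison

We prove Proposition 1.

**The guarantee.** At $\eta_\circ$ we have $h\bar c=1$ and $t_\eta=a$. Equality in (17) is then $b_1^2=a^2+\chi\sigma^2$, which is (3). As a function of $\rho$, the left side is convex and the right side is concave. Their difference is negative at $s$, and positive at $1$ because $\sigma^2\le a(1-a)$. So there is a unique root $\rho_c\in(s,1)$, and (17) gives the contraction.

**Strictness.** Let $\sigma>0$, and use $\rho=\rho_c$ and $w_i=c_i/\bar c$. Apply $X^2/\omega\ge2X|\bar u^\star|-\omega|\bar u^\star|^2$ to the positive terms of $\Omega(1,u^\star)$, with $\omega=b_1$ and $\omega=w_i$. This gives

$$0\ge\Omega(1,u^\star)\ge2|\bar u^\star|\big(k_1|\operatorname{Im}\bar u^\star|+k_2\operatorname{avg}|u_i^\star|-k_3|\bar u^\star|\big).$$

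Equality on the right would force $|u_i^\star|=w_i|\bar u^\star|$, and so $\operatorname{avg}|u_i^\star|=|\bar u^\star|$. Step 2 of B.2 excludes this. The bracket is therefore negative, and (6) gives $\rho_\star<\rho_c$.

**The gap.** The derivative of $(a_i-t)^2/(1-t^2)$ has the sign of $t-a_i$. So the minimizer defining $\Gamma_0$ satisfies $|t-a|\le\Delta$. Expanding the square root,

$$\Gamma_0=1+\min_{|t-a|\le\Delta}\frac{\sigma^2+(t-a)^2}{2(1-t^2)}+O(\Delta^4)=1+\frac{\sigma^2}{2(1-a^2)}+O(\Delta^4).$$

The rates $\underline\rho$ and $\rho_c$ solve, respectively,

$$b_1=a+\frac{k_2}{k_1}(\Gamma_0-1)\qquad\text{and}\qquad b_1^2=a^2+\frac{k_2b_1}{k_1(1-b_1^2)}\,\sigma^2 .$$

Each equation first gives $b_1=a+O(\Delta^2)$. Substituting back, both give

$$b_1=a+\frac{k_2}{k_1}\cdot\frac{\sigma^2}{2(1-a^2)}+O(\Delta^4),$$

with $k_2/k_1$ evaluated at $\rho_\circ$. Since $\rho=R(b_1,1)$ is smooth in $b_1$, we obtain $\rho_c-\underline\rho=O(\Delta^4)$. ∎
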